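# Recurrent Networks on Directed Graphs: A Graph-Uniform Separation Principle and Exact Contraction Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient conditions for the control and contraction of recurrent networks with identical nodes on directed graphs. First, we prove a nonlinear separation principle together with its converse, for smooth Lipschitz nodes with free biases and linear measurements of the aggregated state. The linearizations on all row-stochastic digraphs are stabilizable and detectable with a common margin if and only if one distributed controller, built on a contracting observer, tracks every trajectory on all these graphs globally, exponentially and robustly. If the test fails, even centralized controllers cannot stabilize all equilibria locally with a graph-independent gain. Second, for graph firing-rate networks with monotone nonexpansive activations, we find one linear matrix inequality (LMI) that is necessary and sufficient for the S-procedure contraction certificate to hold with a common rate on all lazily normalized digraphs. This answers an open problem of Gokhale, Proskurnikov, Kawano and Bullo. Third, for activations such as ReLU and tanh, a fixed graph preserves the contraction of every certified node if and only if its strongly connected components are diagonally symmetrizable with spectrum in $[0,1]$. Finally, exponential stability under constant inputs survives on every lazily normalized digraph. Among invertible graph matrices, these are the only ones with that property, up to diagonal scaling and cascading.

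## I. Introduction

*a) Motivation:* The linear separation principle is an equivalence. A plant can be stabilized by output feedback exactly when it is stabilizable and detectable, and then an observer followed by a state feedback suffices. Gokhale, Proskurnikov, Kawano and Bullo [1] prove a nonlinear form of the sufficient half: a contracting state feedback and a contracting observer give a globally exponentially stable loop. For firing-rate neural networks (FRNNs), they also show that their designs require linear stabilizability and detectability. It is natural to ask when linear tests suffice, and whether anything is lost by insisting on a contracting observer.

The same paper introduces a certificate called S-contraction. Under a side condition, this certificate passes from one node to a network of identical nodes on an undirected or diagonally symmetrizable graph. General directed graphs are left as an open problem.

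We treat the two questions together. Directed graphs can destroy contraction, and for that reason they make good tests. Linear conditions that hold on all directed graphs force the node to have global contraction properties in fixed norms.

*b) Relevant Literature:* Sufficient conditions for nonlinear separation come from Lyapunov functions [2], high-gain observers [3] and contraction metrics [1], [4]. Observer-based loops can lose incremental stability under disturbances [6]. Necessary metric conditions for observers are known, but global convergence requires further geometric hypotheses [7]. The closest exact results are linear: separation theorems for structured uncertainty [8], related noncommutative Hautus tests [9], and a separation principle with polyhedral norms for switching systems [10]. We use the path-integral feedback of [5], the polyhedral lifting of [10], an invariant-body argument in the spirit of [16], and the convex duality familiar from structured singular value bounds [17].

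For linear networks, testing a node against a region of graph eigenvalues is classical [11]. Implicit graph neural networks are usually made well posed by a Perron–Frobenius bound [12] or by monotonicity [13]. Lyapunov diagonal stability (LDS) gives exponential stability of an FRNN under constant inputs [14], [15], but it does not give contraction [1].

*c) Contributions:* First, Theorem 2 shows that four graph-uniform properties of a smooth network with free biases and linear aggregated outputs are equivalent. They are a linear Hautus test, two independent norm inequalities for one node, global tracking by a distributed observer-based controller, and local stabilizability by arbitrary causal controllers. Stochastic graphs lead to general norms. Signed graphs of spectral norm at most one lead to Euclidean norms.

Second, we place LDS and S-contraction in a hierarchy of LMIs, summarized in Table I. Passing to all lazily normalized digraphs costs exactly one level (Theorem 8). The conditions of [1] are not enough: a two-neuron node satisfies them and loses contraction on a directed four-cycle (Example 11).

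Third, for activations whose slopes approach both $0$ and $1$, Theorem 12 identifies all graphs that preserve the contraction of every S-contracting node. Any imbalance between the two orientations of a cycle, however small, destabilizes some node with symmetric weights under a periodic input.

Finally, Theorem 13 gives the corresponding classification for stability under constant inputs. Its necessity part assumes an invertible graph matrix.

Section II collects preliminaries. Section III proves the separation principle. Section IV derives the certificates, and Section V classifies graphs.

## II. Background

*Notation:* We write $|\cdot|$ for the standard Euclidean norm and $\|\cdot\|^*$ for the dual of a norm $\|\cdot\|$. A norm is Euclidean if it has the form $\sqrt{x^\top Px}$ with $P\succ0$. We set $\operatorname{He}(M)=(M+M^*)/2$ and $E_i=e_ie_i^\top$. The set $\mathcal D$ consists of the diagonal matrices with entries in $[0,1]$. Diagonal similarity always refers to a positive diagonal matrix. Signals are piecewise continuous, and $D^+$ is the upper right Dini derivative.

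### A. Directed graphs

A graph on $n$ nodes is a matrix $A\in\mathbb R^{n\times n}$. For a stack $x=(x_1,\dots,x_n)$ of vectors, $Ax$ means $(A\otimes I)x$. We use three classes, each containing graphs of every size:

$$
\mathcal G_{\rm st}=\{A: A_{ij}\ge0,\ A\mathbf 1=\mathbf 1\},\quad
\mathcal G_{\rm sp}=\{A:\|A\|_2\le1\},\quad
\mathcal G_{\rm lazy}=\{A:\|2A-I\|_2\le1\}.
$$

The last two allow signed weights. Suppose a nonnegative adjacency matrix $\tilde A$ has positive row and column sums, collected in diagonal matrices $D_r$ and $D_c$. By the Cauchy–Schwarz inequality, its *lazy normalization* $\frac12(I+D_r^{-1/2}\tilde AD_c^{-1/2})$ belongs to $\mathcal G_{\rm lazy}$. For undirected graphs this is the normalization in [1].

The *components* of $A$ are its principal submatrices on the strongly connected components. They are the diagonal blocks of a block triangular form. Hence a diagonal similarity makes all entries between components arbitrarily small.

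### B. Firing-rate networks and S-contraction

An FRNN is a system

$$\dot x=-x+\Psi(Wx+b),\tag{1}$$

where $\Psi$ applies a function $\psi$ to each coordinate and $b$ is an input. Throughout, $\psi$ is nondecreasing and $1$-Lipschitz (MONE). We call $\psi$ *full-range* if its derivative, where it exists, has infimum $0$ and supremum $1$. ReLU and tanh are full-range.

**Definition 1 (S-contraction [1]).** The matrix $W$ is S-contracting with rate $c\in(0,1)$ if some $P\succ0$ and some diagonal $Q\succ0$ satisfy

$$\begin{bmatrix}-2(1-c)P&P+W^\top Q\\P+QW&-2Q\end{bmatrix}\preceq0.\tag{2}$$

**Lemma 1 (Known criteria).**

(i) [1, Theorem 12] Under (2), the $P$-weighted distance between two solutions of (1) with the same input decays at least as $e^{-ct}$.

(ii) [15, Theorem IV.6]; see also [14]. Suppose $\operatorname{He}(QW)\preceq(1-c)Q$ for a diagonal $Q\succ0$ and some $c>0$. Then, for each constant $b$, system (1) has a unique equilibrium. It is globally exponentially stable with rate $\min\{c,1/2\}$.

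## III. A Necessary and Sufficient Separation Principle

Consider the network

$$\dot x_i=-x_i+\Phi(z_i,u_i,b_i)+w_i,\qquad z=Ax,\qquad y_i=Cz_i+v_i.\tag{3}$$

Here $x_i\in\mathbb R^m$, $u_i$ is the control, $b_i$ is a known bias, and $w_i,v_i$ are unknown disturbances. We assume:

(A1) (Regularity) $\Phi$ is $C^2$ with bounded first derivatives.

(A2) (Free biases) For all $b$ and $z_0$ there is $b'$ with $\Phi(z,u,b')=\Phi(z+z_0,u,b)$ for all $z,u$.

Both hold for the FRNN node $\Phi=\Psi(Wz+Bu+b)$ with a $C^2$ activation.

Let $J=(\partial_z\Phi,\partial_u\Phi)$, and let the compact set $\mathcal J$ be the closure of its range. A *linearization on $A$* is a triple

$$\mathbf F=-I+\operatorname{diag}(M_i)(A\otimes I),\qquad \mathbf G=\operatorname{diag}(N_i),\qquad \mathbf H=A\otimes C,\tag{4}$$

with $(M_i,N_i)\in\mathcal J$. These are the linearizations of (3) at its equilibria, together with their limits. Indeed, given points $(z_i^\circ,u_i^\circ,b_i^\circ)$, put $x_i^\star=\Phi(z_i^\circ,u_i^\circ,b_i^\circ)$. Applying (A2) with $z_0=z_i^\circ-(Ax^\star)_i$ gives biases for which $x^\star$ is an equilibrium with the chosen Jacobians.

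Fix $\mathcal G\in\{\mathcal G_{\rm st},\mathcal G_{\rm sp}\}$. For $\mathcal G_{\rm st}$, every node norm is *admissible*, and it extends to stacks by $\|x\|=\max_i\|x_i\|$. For $\mathcal G_{\rm sp}$, the Euclidean node norms are admissible, and $\|x\|^2=\sum_i\|x_i\|^2$. In both cases $\|Ax\|\le\|x\|$ for $A\in\mathcal G$. A stack norm without a subscript is built from $|\cdot|$.

**Definition 2 (Local stabilization with gain $\kappa$).** A causal map $y(\cdot)\mapsto u(\cdot)$ stabilizes an equilibrium $(x^\star,u^\star,b)$ with gain $\kappa$ if the following holds for all continuous $w,v$ of sufficiently small supremum norm. The closed loop started at $x^\star$ has a solution on $[0,\infty)$, and every such solution satisfies

$$\sup_t\big(\|x-x^\star\|+\|u-u^\star\|\big)\le\kappa\sup_t\big(\|w\|+\|v\|\big).$$

Such a controller may be centralized, discontinuous and infinite-dimensional. It may also depend on the graph and on the equilibrium.

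**Theorem 2 (Graph-uniform separation principle).** Under (A1) and (A2), the following are equivalent.

(i) (Linear test) There is $c>0$ such that no linearization on any $A\in\mathcal G$ has an uncontrollable or unobservable eigenvalue with real part at least $-c$.

(ii) (Node certificates) There are admissible norms $\|\cdot\|_{\mathcal X}$ and $\|\cdot\|_{\mathcal O}$ such that, for all $(M,N)\in\mathcal J$ and all nonzero $p,e$,

$$N^\top p=0\ \Rightarrow\ \|M^\top p\|_{\mathcal X}^*<\|p\|_{\mathcal X}^*,\qquad Ce=0\ \Rightarrow\ \|Me\|_{\mathcal O}<\|e\|_{\mathcal O}.\tag{5}$$

(iii) (Global distributed tracking) There are an injective matrix $T$ with left inverse $T^+$, a Lipschitz map $L$, a locally Lipschitz map $K$, and constants $\kappa,c>0$, all independent of the graph, with the following properties. The matching identity $L(Tz,Cz,u,b)=T\Phi(z,u,b)$ holds. On every $A\in\mathcal G$, the observer in

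$$\dot\eta_i=-\eta_i+L((A\eta)_i,y_i,u_i,b_i),\qquad u_i=K\big(T^+(A\eta)_i-z_i^\star,\ z_i^\star,u_i^\star,b_i\big)\tag{6}$$

is contracting in a fixed norm, uniformly in the signals $(y,u,b)$. For every disturbance-free trajectory $(x^\star,u^\star,b)$ of (3), with $z^\star=Ax^\star$, all closed-loop solutions satisfy

$$\mathcal E(t)\le\kappa e^{-ct}\mathcal E(0)+\kappa\sup_{[0,t]}\big(\|w\|+\|v\|\big),\tag{7}$$

where $\mathcal E=\|x-x^\star\|+\|u-u^\star\|+\|\eta-(I\otimes T)x\|$.

(iv) (Local stabilizability) There is $\kappa$ such that every equilibrium on every $A\in\mathcal G$ is stabilized with gain $\kappa$ by some causal controller.

For $\mathcal G_{\rm sp}$, one may take $T$ square in (iii), and (i) may be replaced by ordinary stabilizability and detectability ($c=0$).

The main step is a theorem of alternatives. It turns the absence of a norm into a finite graph on which the Hautus test fails.

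**Lemma 3 (Networks or norms).** Let $\mathcal K$ be a compact set of pairs $(p,q)\in\mathbb R^m\times\mathbb R^m$ with $|p|=1$. Let $\mathcal C$ consist of their real multiples, and fix $\rho>0$. Suppose that no $A\in\mathcal G$ and nonzero pairs $(p_i,q_i)\in\mathcal C$ satisfy $\rho p_i=\sum_jA_{ij}q_j$ for all $i$.

(a) If $\mathcal G=\mathcal G_{\rm sp}$, some Euclidean norm satisfies $\|q\|<\rho\|p\|$ on $\mathcal K$.

(b) If $\mathcal G=\mathcal G_{\rm st}$ and $\rho'>\rho$, some norm satisfies $\|q\|\le\rho'\|p\|$ on $\mathcal K$.

The same holds if the hypothesis is made with $A^\top$ in place of $A$.

*Proof:* We may assume that $\mathcal K$ is nonempty.

(a) Consider the compact convex hull of the matrices $qq^\top-\rho^2pp^\top$ with $(p,q)\in\mathcal K$. Suppose it contains a positive semidefinite matrix. After absorbing the weights, there are nonzero pairs in $\mathcal C$ with $\rho^2\sum p_ip_i^\top\preceq\sum q_iq_i^\top$. Let $\mathbf p,\mathbf q$ have rows $p_i^\top,q_i^\top$. The map $\mathbf q\xi\mapsto\rho\mathbf p\xi$ is well defined and nonexpansive. Extending it by zero on the orthogonal complement gives $\rho\mathbf p=A\mathbf q$ with $\|A\|_2\le1$, a contradiction.

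Strict separation from the positive semidefinite cone therefore gives $P\succeq0$ with $q^\top Pq<\rho^2p^\top Pp$ on $\mathcal K$. By compactness, $P$ can be perturbed to be positive definite.

(b) The set $\mathcal C$ is closed, and $|q|\le\ell|p|$ on $\mathcal C$ for some $\ell$. For a symmetric compact convex set $\Omega$, define

$$\mathcal T(\Omega)=\operatorname{conv}\{q/\rho':(p,q)\in\mathcal C,\ p\in\Omega\}.$$

Let $\Omega_0$ be the unit ball and $\Omega_{k+1}=\operatorname{conv}(\Omega_0\cup\mathcal T(\Omega_k))$. These sets increase. If their union is bounded, its gauge is the required norm.

Otherwise their radii $r_k$ tend to infinity. A subsequence of $\Omega_k/r_k$ converges in the Hausdorff metric to a symmetric compact convex set $\Omega\ne\{0\}$. We have

$$\Omega_k/r_k\subseteq\Omega_0/r_k+\mathcal T(\Omega_k/r_k).$$

Carathéodory's theorem and the closedness of $\mathcal C$ then give $\Omega\subseteq\mathcal T(\Omega)$.

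The origin is in the relative interior of $\Omega$, so there is a polytope $\Pi$ with $(\rho/\rho')\Omega\subseteq\Pi\subseteq\Omega$. Its vertices are convex combinations of finitely many points $q_j/\rho'$, where $(p_j,q_j)\in\mathcal C$ and $p_j\in\Omega$. Add the negatives of these pairs and delete zero pairs. Each $(\rho/\rho')p_i$ lies in $\Pi$, so $\rho p_i\in\operatorname{conv}\{q_j\}$. The coefficients form a matrix $A\in\mathcal G_{\rm st}$, a contradiction.

For the last assertion, it suffices to turn a solution for $A$ into one for a transpose. The class $\mathcal G_{\rm sp}$ is closed under transposition. For $\mathcal G_{\rm st}$, restrict the solution to a closed communicating class, with stationary distribution $\pi>0$. The time reversal $A'_{ji}=\pi_iA_{ij}/\pi_j$ is stochastic, and $\rho\,\pi_ip_i=\sum_jA'_{ji}\,\pi_jq_j$. ∎

*Proof of Theorem 2:*

**(i)⇒(ii).** Decrease $c$ so that $c<1$, and put $\rho=1-c$. Apply Lemma 3 to the pairs $(e,Me)$ with $|e|=1$, $Ce=0$ and $(M,N)\in\mathcal J$. If $\rho e_i=\sum_jA_{ij}M_je_j$, then $\delta_i=M_ie_i$ defines a nonzero vector with $\mathbf F\delta=-c\delta$ and $\mathbf H\delta=0$. This is excluded by (i).

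Next apply the transposed version to the pairs $(p,M^\top p)$ with $|p|=1$ and $N^\top p=0$. A solution would give $\mathbf F^\top p=-cp$ and $\mathbf G^\top p=0$, which is also excluded.

Taking $\rho'\in(\rho,1)$ in case (b), we obtain both inequalities in (5). Case (a) also works for $c=0$. Only the single eigenvalue $-c$ was used.

**(ii)⇒(i).** By compactness, there are $\rho<1$ and $\gamma>0$ such that, for all $(M,N)\in\mathcal J$ and all $p,e$,

$$\|M^\top p\|_{\mathcal X}^*\le\rho\|p\|_{\mathcal X}^*+\gamma|N^\top p|,\qquad \|Me\|_{\mathcal O}\le\rho\|e\|_{\mathcal O}+\gamma|Ce|.\tag{8}$$

Otherwise, unit vectors violating (8) with $\rho\to1$ and $\gamma\to\infty$ would have a limit point violating (5).

Extend each stack norm to complex vectors by $\max_\theta\|\operatorname{Re}(e^{\mathrm i\theta}\delta)\|$. If $\mathbf F\delta=s\delta$ and $\mathbf H\delta=0$, then (8) gives $|1+s|\,\|\delta\|_{\mathcal O}\le\rho\|\delta\|_{\mathcal O}$. Uncontrollable eigenvalues are treated in the dual of the stack norm $\|\cdot\|_{\mathcal X}$, in which $A^\top$ is nonexpansive. In both cases $\operatorname{Re}s\le\rho-1$.

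**(ii)⇒(iii).** Start from (8) and fix $\rho_1\in(\rho,1)$. Below, $\ell$ denotes constants independent of the graph.

*Feedback.* The first inequality in (8) compares support functions. It says that for each $e$ there is $\mu$ with $|\mu|\le\gamma\|e\|_{\mathcal X}$ and $\|Me+N\mu\|_{\mathcal X}\le\rho\|e\|_{\mathcal X}$. On the compact set $\mathcal J\times\{\|e\|_{\mathcal X}=1\}$, each such $\mu$ works with $\rho_1$ in a neighborhood. The condition is convex in $\mu$, so a Lipschitz partition of unity gives a Lipschitz selection $\mu(M,N,e)$. Extend it by positive homogeneity in $e$. Following [5], solve

$$\frac{d\nu}{d\tau}=\mu\big(J(z^\star+\tau e,\nu,b),e\big),\qquad\nu(0)=u^\star,$$

and set $K(e,z^\star,u^\star,b)=\nu(1)$. The right-hand side is locally Lipschitz and bounded by $\gamma\|e\|_{\mathcal X}$. Hence $K$ is well defined and locally Lipschitz. Integrating the derivative of $\Phi$ along this path gives

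$$\|\Phi(z^\star+e,K,b)-\Phi(z^\star,u^\star,b)\|_{\mathcal X}\le\rho_1\|e\|_{\mathcal X},\qquad|K-u^\star|\le\gamma\|e\|_{\mathcal X}.\tag{9}$$

*Observer.* Integrating the second inequality in (8) along segments, and using (A1), gives the incremental bound

$$\|\Delta\Phi\|_{\mathcal O}\le\rho\|\Delta z\|_{\mathcal O}+\ell\big(|C\Delta z|+|\Delta u|+|\Delta b|\big).$$

For $\mathcal G_{\rm st}$, approximate $\|\cdot\|_{\mathcal O}$ by a polyhedral norm $|T\cdot|_\infty$ so closely that this bound holds with $\rho_1$. McShane's theorem (see the Appendix) extends the map $(Tz,Cz,u,b)\mapsto T\Phi(z,u,b)$ to a Lipschitz map $L$ on the whole space. The extension is $\rho_1$-Lipschitz in its first argument for $|\cdot|_\infty$.

For $\mathcal G_{\rm sp}$, write $\|e\|_{\mathcal O}=|Te|$ with $T$ square. Then

$$|T\Delta\Phi|^2\le\rho_1^2|T\Delta z|^2+\ell\big(|C\Delta z|^2+|\Delta u|^2+|\Delta b|^2\big),$$

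and Kirszbraun's theorem gives such an $L$ for $|\cdot|$. Let $\|\cdot\|_L$ be the resulting stack norm in either case. Since $A$ is nonexpansive in it, the observer contracts with rate $1-\rho_1$.

*Closed loop.* Put $\tilde\eta=\eta-(I\otimes T)x$ and $\hat z_i=T^+(A\eta)_i$. The matching identity gives

$$D^+\|\tilde\eta\|_L\le-(1-\rho_1)\|\tilde\eta\|_L+\ell\big(\|w\|+\|v\|\big).$$

We have $\|\hat z-z\|\le\ell\|\tilde\eta\|_L$. Replace $\Phi(z_i,u_i,b_i)$ by $\Phi(\hat z_i,u_i,b_i)$, at a cost of $\ell|\hat z_i-z_i|$, and apply (9). This gives

$$D^+\|x-x^\star\|_{\mathcal X}\le-(1-\rho_1)\|x-x^\star\|_{\mathcal X}+\ell\big(\|\tilde\eta\|_L+\|w\|\big).$$

These two inequalities and the bound on $K$ in (9) yield global existence and (7), for any $c\in(0,1-\rho_1)$.

**(iii)⇒(iv).** Use (6) with $\eta_i(0)=Tx_i^\star$. Without disturbances the observer is then exact, and the initial control error is the constant $\big(K(0,z_i^\star,u_i^\star,b_i)-u_i^\star\big)_i$. By continuity this constant is also the limit of $u-u^\star$, which is zero by (7). Hence $\mathcal E(0)=0$, and (7) gives the gain bound.

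**(iv)⇒(ii).** We may assume $\kappa\ge1$. We claim that every linearization at an equilibrium satisfies

$$\|\delta\|\le\kappa\big(\|\mathbf F\delta\|+\|\mathbf H\delta\|\big),\qquad\|p\|^*\le\kappa\big(\|\mathbf F^\top p\|^*+\|\mathbf G^\top p\|^*\big).\tag{10}$$

Taking $w=v=0$ shows that the controller maps the constant nominal output to $u^\star$. Consider

$$x(t)=x^\star+\varepsilon(1-e^{-\varepsilon t})\delta,\qquad u=u^\star,\qquad v=-\mathbf H(x-x^\star),$$

and define $w$ so that (3) holds. Then $w=-\mathbf F(x-x^\star)+O(\varepsilon^2)$ uniformly in time. The output is nominal, so this is a closed-loop solution. Apply the gain bound and let $\varepsilon\to0$ to obtain the first inequality.

For the second, take $v=0$ and a constant $w$ with $\|w\|=\varepsilon$ and $p^\top w=\varepsilon\|p\|^*$. Along the closed loop,

$$\tfrac{d}{dt}\,p^\top x\ge\varepsilon\big(\|p\|^*-\kappa\|\mathbf F^\top p\|^*-\kappa\|\mathbf G^\top p\|^*\big)-O(\varepsilon^2).$$

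Since $x$ is bounded, the bracket cannot be positive.

By continuity, (10) holds for all linearizations (4). Thus $-1/(2\kappa)$ is never an uncontrollable or unobservable eigenvalue. The proof of (i)⇒(ii) now applies. ∎

**Remark 4 (Scope).** The quantifier over graphs cannot be dropped. Take the tanh node with $W=\left[\begin{smallmatrix}0&-2\\2&0\end{smallmatrix}\right]$, $B=0$ and $C=0$. All its linearizations on $A=1$ are Hurwitz, but on the directed four-cycle the eigenvalue $1$ appears. If nodes measure $Cx_i$, one exchange with their neighbors provides $Cz_i$, so the design still applies. We claim the converse only for the output in (3). As in [1], the closed loop itself is not claimed to be contracting.

**Remark 5 (Matrix inequalities).** For $\mathcal G_{\rm sp}$, condition (5) asks for $X,P\succ0$ such that, for all $(M,N)\in\mathcal J$,

$$MXM^\top\prec X\ \text{ on }\ker N^\top,\qquad M^\top PM\prec P\ \text{ on }\ker C.$$

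For this class, constant Euclidean metrics and observers of order $m$ per node entail no loss of generality.

**Remark 6 (Nonsmooth activations).** For an FRNN node with any MONE activation, (ii) implies (iii) with $\mathcal J=\{(DW,DB):D\in\mathcal D\}$. The observer step applies because $\Delta\Psi=D\Delta s$ for some $D\in\mathcal D$. In the feedback step, replace $\psi(s)$ by $\sigma^{-1}\int_0^\sigma\psi(s+t)\,dt$ with $\sigma=\varepsilon\|e\|_{\mathcal X}$. Its slope lies in $[0,1]$ and has local Lipschitz constant $O(1/\sigma)$ in $(s,\sigma)$. By homogeneity of $\mu$, the path equation is then Lipschitz. The smoothing error is at most $\sigma/2$, which adds only $O(\varepsilon)$ to $\rho_1$ in (9).

## IV. Contraction of Graph FRNNs on Directed Graphs

We now turn to the uncontrolled Graph FRNN of [1], written with our orientation of $A$:

$$\dot x=-x+\Psi\big((A\otimes W)x+b\big).\tag{11}$$

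### A. A hierarchy of certificates

Let $\mathbb D=\{\lambda\in\mathbb C:|\lambda|^2\le\operatorname{Re}\lambda\}$, the closed disk with diameter $[0,1]$.

**Definition 3 (Certificate of order $r$).** For $r\in\{0,1,2\}$ and $c\in(0,1)$, write $W\in\mathcal W_r(c)$ if some diagonal $Q\succ0$ satisfies

$$\operatorname{He}(\lambda^rQW)\preceq(1-c)Q\qquad\text{for all }\lambda\in\mathbb D.\tag{12}$$

Set $\mathcal W_r=\bigcup_c\mathcal W_r(c)$. Each $\mathcal W_r$ is open and invariant under diagonal similarity. The class $\mathcal W_0$ consists of those $W$ for which $W-I$ is LDS.

**Lemma 7 (LMI form).** For $r\in\{1,2\}$, condition (12) holds if and only if some symmetric $H\in\mathbb R^{rm\times rm}$ satisfies

$$2^{-r}\sum_{k=0}^r\binom rk\,\xi_0^\top QW\xi_k+\xi_{0:r-1}^\top H\xi_{0:r-1}-\xi_{1:r}^\top H\xi_{1:r}\le(1-c)\,\xi_0^\top Q\xi_0\tag{13}$$

for all $\xi_0,\dots,\xi_r\in\mathbb R^m$, where $\xi_{j:k}$ stacks $\xi_j,\dots,\xi_k$. Moreover, S-contraction with rate $c$ implies $W\in\mathcal W_1(c)$, which implies S-contraction with every rate $c'\in(0,c)$.

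For $r=1$ this is an instance of the multivariable circle criterion.

*Proof:* By the maximum principle, (12) need only be checked at $\lambda=(1+\zeta)/2$ with $|\zeta|=1$. Apply the Kalman–Yakubovich–Popov lemma (see the Appendix) to the shift register with state $\xi_{1:r}$ and input $\xi_0$. Its frequency response is $\xi_k=\zeta^k\xi_0$, and the resulting inequality is (13).

Let $r=1$. Setting $\xi_0=0$ shows that $H\succeq0$. With $P=4H$ and $\chi=(\xi_0+\xi_1)/2$, inequality (13) becomes

$$\xi_0^\top QW\chi+\chi^\top P(\xi_0-\chi)\le(1-c)\,\xi_0^\top Q\xi_0.$$

Up to the factor $2(1-c)$, this is (2) evaluated at the vector $(\chi,(1-c)\xi_0)$. Replacing $P$ by $P+\varepsilon I\succ0$ adds at most $\varepsilon|\xi_0|^2/4$ to the left side. For small $\varepsilon$, this is absorbed by lowering $c$ to $c'$. ∎

For normal $W$, one may take $Q=I$, and (12) says that $\operatorname{Re}(\lambda^r\omega)\le1-c$ for every eigenvalue $\omega$. On $\mathbb D$, the real part of $\lambda^2$ ranges over $[-1/8,1]$, and its imaginary part has maximum $3\sqrt3/8$. This gives the last two columns of Table I.

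**Table I.** Certificates for one node and their guarantees on every $A\in\mathcal G_{\rm lazy}$.

| Class | LMI size | Guarantee for (11) | Symmetric $W$ | Skew-symmetric $W$ |
|---|---|---|---|---|
| $\mathcal W_0$ (LDS) | $m$ | none in general | $W\prec I$ | all |
| $\mathcal W_1$ (S-contraction) | $2m$ | exponential stability for constant $b$ | $W\prec I$ | $\lVert W\rVert_2<2$ |
| $\mathcal W_2$ | $3m$ | contraction for every $b(\cdot)$ | $-8I\prec W\prec I$ | $\lVert W\rVert_2<8/(3\sqrt3)$ |

### B. Necessary and sufficient conditions

**Theorem 8 (Exact certificates on directed graphs).** Let $r\in\{0,1\}$ and $c\in(0,1)$.

(i) If $W\in\mathcal W_{r+1}(c)$, then $A\otimes W\in\mathcal W_r(c)$ for every $A\in\mathcal G_{\rm lazy}$.

(ii) If $A\otimes W\in\mathcal W_r(c)$ for the lazy normalization $A$ of every directed cycle, then $W\in\mathcal W_{r+1}(c')$ for every $c'\in(0,c)$.

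In particular, (11) is S-contracting with a common rate on all of $\mathcal G_{\rm lazy}$ if and only if $W\in\mathcal W_2$. If $W$ is only S-contracting, with rate $c$, then for every $A\in\mathcal G_{\rm lazy}$ and constant $b$ the network has a globally exponentially stable equilibrium, with rate $\min\{c,1/2\}$.

*Proof:* (i) We verify (12) for $A\otimes W$ with multiplier $I\otimes Q$. The inequality is affine in $A$, and $2A-I$ is a convex combination of orthogonal matrices. We may therefore assume that $2A-I$ is orthogonal. Unitary diagonalization of $A$ reduces the claim to

$$\operatorname{He}(\lambda^r\mu\,QW)\preceq(1-c)Q\qquad\text{for all }\lambda,\mu\in\mathbb D.$$

For $r=0$ this is the hypothesis. For $r=1$, let $\alpha,\beta\in[-\pi/2,\pi/2]$ be the arguments of $\lambda,\mu$. Then

$$|\lambda\mu|\le\cos\alpha\cos\beta\le\cos^2\tfrac{\alpha+\beta}2.$$

Hence $\lambda\mu$ is the square of a point of $\mathbb D$, and the hypothesis applies.

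(ii) Take a cycle whose length $n$ is a multiple of four. Averaging its multiplier over cyclic shifts gives a multiplier $I\otimes Q_n$. Put $W_n=Q_n^{1/2}WQ_n^{-1/2}$. Restrict (12) to the Fourier mode with eigenvalue $\mu=(1+\zeta)/2$, where $\zeta^n=1$, and choose $\lambda=\mu$. This gives

$$(1-c)I-\operatorname{He}(\mu^{r+1}W_n)\succeq0.$$

The trace of this matrix is at most $m+|\operatorname{tr}W|$, so its norm is bounded independently of $n$. The choice $\mu=1$ bounds the symmetric part of $W_n$. The choice $\mu=(1+\mathrm i)/2$ then bounds its skew-symmetric part. The inequality therefore holds on the whole boundary of $\mathbb D$ with an error $O(1/n)$. Take $n$ large and use the maximum principle.

The final statements follow from Lemmas 7 and 1. ∎

**Remark 9 (Sharpness).** Theorem 8 is exact for the certificates. We do not claim that $\mathcal W_2$ is necessary for contraction itself. For normal $W$ and $\psi=\tanh$, however, S-contraction is necessary for exponential stability with a common rate on all lazy cycles. Indeed, at the origin with $b=0$, the Jacobian has eigenvalues $\mu\omega-1$, where $\omega$ is an eigenvalue of $W$ and the values $\mu$ are dense in the boundary of $\mathbb D$.

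### C. Loss of contraction

Call a periodic solution *linearly unstable* if the period map is differentiable there and its derivative has an eigenvalue of modulus greater than one. Such a solution rules out every bound of the form $|x(t)-\tilde x(t)|\le\kappa|x(0)-\tilde x(0)|$. It therefore rules out contraction in any norm, and in any variable metric uniformly equivalent to a norm.

**Lemma 10 (Realization of switching).** Let $\psi$ be full-range. Let $D(t)$ be a periodic diagonal step function with entries in $\{0,1\}$. Suppose that

$$\dot\delta=\big(-I+D(t)(A\otimes W)\big)\delta\tag{14}$$

has a Floquet multiplier of modulus greater than one. Then (11) has a linearly unstable periodic solution for some periodic input.

*Proof:* Choose points where $\psi'$ is close to $0$ and to $1$. Using these points, build a periodic step function $s(t)$ with $\Psi'(s(t))$ so close to $D(t)$ that the instability persists. Let $\bar x$ be the periodic solution of $\dot x=-x+\Psi(s(t))$, and put $b=s-(A\otimes W)\bar x$. Then $\bar x$ solves (11). By Grönwall's inequality, the period map is differentiable at $\bar x(0)$. Its derivative is the monodromy matrix of (14) with $\Psi'(s(t))$ in place of $D(t)$. ∎

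**Example 11 (The undirected conditions do not suffice).** Let $R=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $a=1-c$ and $W=2aR$. The matrices $P=2aI$ and $Q=I$ satisfy (2). They also satisfy the side condition $PQ^{-1}P\preceq4(1-c)P$ of [1, Section IV-C].

Take the lazy four-cycle $(Ax)_j=(x_j+x_{j+1})/2$. With $\delta_j=R^{-j}\xi$ and $D_j=R^{-j}DR^j$, system (14) reduces to

$$\dot\xi=-\xi+aD(I+R)\xi.$$

Set $a=1$ first. For $D=\operatorname{diag}(0,1)$ we have $\dot\xi_1=-\xi_1$ and $\dot\xi_2=\xi_1$. In time $\ln2$, this takes $(1,1)$ to $(1/2,3/2)$. For $D=I$ the flow is a rotation, which we follow until the direction is again $(1,1)$. The resulting Floquet multiplier is $\sqrt5/2>1$, and the instability persists for all small $c>0$. By Lemma 10, the network is not contracting for any full-range activation.

## V. Graphs That Preserve Contraction or Stability

We now fix the graph and let the node vary. In this section $\psi$ is a fixed full-range activation, and $W$ may have any size.

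### A. Preservation of contraction

**Theorem 12 (Only cascades of reversible graphs preserve contraction).** For $A\in\mathbb R^{n\times n}$, the following are equivalent.

(i) $A\otimes W$ is S-contracting for every S-contracting $W$.

(ii) For every symmetric S-contracting $W$ and every periodic input, (11) has no linearly unstable periodic solution.

(iii) Every component of $A$ is diagonally similar to a symmetric matrix with spectrum in $[0,1]$.

*Proof:* **(iii)⇒(i).** Let $A_0$ be the block diagonal matrix of the symmetrized components. Since $\mu\mathbb D\subseteq\mathbb D$ for $\mu\in[0,1]$, diagonalizing $A_0$ shows that $A_0\otimes W\in\mathcal W_1$. Diagonal similarities bring $A$ arbitrarily close to $A_0$. The claim follows because $\mathcal W_1$ is open and invariant under these similarities.

**(i)⇒(ii).** This is Lemma 1(i).

**(ii)⇒(iii).** By Lemma 10, no system (14) with a symmetric S-contracting $W$ has a multiplier of modulus greater than one. Setting the slopes to zero outside one component, we may assume that $A$ is strongly connected.

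*Step 1: Neurons can emulate complex gains.* We claim that every product

$$\Gamma=e^{-Z_kA}\cdots e^{-Z_1A},$$

with complex diagonal $Z_j$ and $\operatorname{Re}Z_j\succeq0$, has spectral radius at most one.

Suppose $\Gamma$ has an eigenvalue $\nu$ with $|\nu|>1$. By continuity, we may assume $\operatorname{Re}Z_j\succ0$. Put $Z(t)=Z_j$ on $[j-1,j)$. Then $\dot\xi=-Z(t)A\xi$ has a solution with $\xi(k)=\nu\xi(0)\ne0$.

Identify $\mathbb C$ with $\mathbb R^2$, put $y=A\xi$, and define

$$g_i(t)=\frac{Z_{ii}(t)\,y_i(t)}{|y_i(t)|\sqrt{\operatorname{Re}Z_{ii}(t)}}\in\mathbb R^2,$$

with $g_i=0$ where $y_i=0$. These functions are bounded and measurable, and $g_ig_i^\top y_i=Z_{ii}y_i$. Hence $\xi$ also solves the real linear system

$$\dot\xi_i=-g_i(t)g_i(t)^\top(A\xi)_i.\tag{15}$$

Let $\Upsilon$ be the transition matrix of (15) on $[0,k]$. Let $R_\varphi$ rotate every node by the angle $\varphi$. For $\varphi=\arg\nu$, the matrix $R_\varphi^{-1}\Upsilon$ has the eigenvalue $|\nu|$. Choose a nearby $\varphi$ for which the spectral radius still exceeds one and $h\varphi\in2\pi\mathbb Z$ for some integer $h\ge1$.

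Extend $g_i$ in time by rotating it through $\varphi$ after each interval of length $k$. Then (15) is $hk$-periodic, with monodromy matrix $(R_\varphi^{-1}\Upsilon)^h$. The monodromy depends continuously on the coefficients in $L^1$. We may therefore replace the $g_i$ by step functions and keep a spectral radius $\varrho>1$.

Let $G\in\mathbb R^{2\times m}$ have as columns all values of these step functions, together with a basis of $\mathbb R^2$. For $\kappa>0$, put $W=-\kappa G^\top G$. This matrix is symmetric, and it is S-contracting by Lemma 7. Let the diagonal matrix $D_i(t)$ select one column equal to $g_i(\kappa t)$. The surjection $\xi_i=G\delta_i$ maps (14) onto

$$\dot\xi_i=-\xi_i-\kappa\,g_i(\kappa t)g_i(\kappa t)^\top(A\xi)_i.$$

The monodromy of this system has spectral radius $e^{-hk/\kappa}\varrho$, which exceeds one for large $\kappa$. This contradiction proves the claim.

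*Step 2: Every cycle is balanced.* For real $\theta_1,\dots,\theta_k$, consider

$$\Gamma=e^{\mathrm i\theta_1E_{i_1}A}\cdots e^{\mathrm i\theta_kE_{i_k}A}.$$

Step 1 applies to both $\Gamma$ and $\Gamma^{-1}$, so all eigenvalues of $\Gamma$ have modulus one. Therefore $\operatorname{tr}\Gamma=\operatorname{tr}\overline{\Gamma^{-1}}$. Since $A$ is real, $\overline{\Gamma^{-1}}$ is the product of the same factors in reverse order. Differentiating once in each $\theta_j$ at zero gives

$$A_{i_1i_2}A_{i_2i_3}\cdots A_{i_ki_1}=A_{i_2i_1}A_{i_3i_2}\cdots A_{i_1i_k}.\tag{16}$$

This is Kolmogorov's cycle criterion [19].

*Step 3: Signs and spectrum.* Step 1 with the single factor $e^{-E_iA}$ gives $A_{ii}\ge0$. With $e^{\pm\mathrm i\Theta A}$, it shows that $\Theta A$ has real spectrum for every real diagonal $\Theta$. For $\Theta$ supported on $\{i,j\}$, this means

$$(\theta_iA_{ii}-\theta_jA_{jj})^2+4\theta_i\theta_jA_{ij}A_{ji}\ge0.$$

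Take $\theta_i=A_{jj}+\varepsilon$ and $\theta_j=A_{ii}+\varepsilon$, divide by $\theta_i\theta_j$, and let $\varepsilon\downarrow0$. We obtain $A_{ij}A_{ji}\ge0$.

Every arc lies on a cycle. By (16), its reverse is therefore present, and $A_{ij}/A_{ji}>0$. These ratios multiply to one along every closed walk. Hence there is $\pi>0$ with $\pi_iA_{ij}=\pi_jA_{ji}$, and $\operatorname{diag}(\pi)^{1/2}A\operatorname{diag}(\pi)^{-1/2}$ is symmetric.

Step 1 applied to $e^{-A}$ excludes negative eigenvalues. An eigenvalue $\mu>1$ is excluded by taking a scalar $W\in(1/\mu,1)$ and $D=I$ in (14). ∎

### B. Preservation of stability

**Theorem 13 (Graphs that preserve exponential stability).** For $A\in\mathbb R^{n\times n}$, consider the following statements.

(i) Every component of $A$ is diagonally similar to a member of $\mathcal G_{\rm lazy}$.

(ii) For every S-contracting $W$ and constant $b$, system (11) has a globally exponentially stable equilibrium.

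(iii) For every S-contracting $W$ and constant $b$, system (11) has at most one equilibrium.

Then (i)⇒(ii)⇒(iii). If $A$ is invertible, all three are equivalent.

*Proof:* Under (i), diagonal similarities bring $A$ arbitrarily close to a block diagonal $A_0\in\mathcal G_{\rm lazy}$. Theorem 8 gives $A_0\otimes W\in\mathcal W_0$, and hence $A\otimes W\in\mathcal W_0$. Lemma 1(ii) yields (ii), which implies (iii).

Now let $A$ be invertible and suppose (i) fails. In Steps 1 and 2, $A$ denotes an offending component and $n$ its size. This component is also invertible.

*Step 1: A dual witness.* Put $\hat A=2A-I$. We claim that some $X\succ0$ satisfies $(\hat AX\hat A^\top)_{ii}>X_{ii}$ for all $i$. Otherwise, separation from the open positive orthant gives a nonzero diagonal $\Lambda\succeq0$ with $\hat A^\top\Lambda\hat A\preceq\Lambda$. Its diagonal entries satisfy $\sum_i\Lambda_{ii}\hat A_{ij}^2\le\Lambda_{jj}$, so strong connectivity forces $\Lambda\succ0$. Then $\Lambda^{1/2}A\Lambda^{-1/2}\in\mathcal G_{\rm lazy}$, a contradiction.

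Let $\chi_1,\dots,\chi_n\in\mathbb R^n$ have Gram matrix $X$, and set $y=A\chi$ and $z=Ay$. Both $(y_i)$ and $(z_i)$ are bases. The inequality for $X$ reads $|y_i|^2>\chi_i^\top y_i$.

*Step 2: Construction of the node.* Define $R$ by $Ry_i=\chi_i$, so that $Rz_i=y_i$. For $a\in(0,1)$, put $W_0=a(2R-R^\top R)$. For $\lambda\in\mathbb D$ and complex $\xi$,

$$\operatorname{Re}(\lambda\,\xi^*W_0\xi)\le a\big(2|\lambda||\xi||R\xi|-|\lambda|^2|R\xi|^2\big)\le a|\xi|^2.$$

Also $y_i^\top W_0z_i=a(2|y_i|^2-\chi_i^\top y_i)$. Fix $a$ so close to one that $r_i=W_0z_i-y_i$ satisfies $r_i^\top y_i>0$ for all $i$.

For small $\varepsilon>0$, choose $V\in\mathbb R^{2n\times n}$ with orthonormal columns whose $i$th row is $\varepsilon r_i^\top$ for $i\le n$. Put $v_i=Vy_i+e_i/\varepsilon$, so that $V^\top v_i=W_0z_i$. Define $W$ by $WVz_i=v_i$, and by $W=-\kappa I$ on $(\operatorname{Im}V)^\perp$. In this orthogonal decomposition,

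$$W=\begin{bmatrix}W_0&0\\U&-\kappa I\end{bmatrix},$$

with $U$ independent of $\kappa$. Completing the square and using $\operatorname{Re}\lambda\ge|\lambda|^2$ gives

$$\operatorname{He}(\lambda W)\preceq\Big(a+\frac{\|U\|_2^2}{4\kappa}\Big)I.$$

Thus $W$ is S-contracting for large $\kappa$.

Let $\delta_i=Vy_i$. Then $((A\otimes W)\delta)_i=v_i$. The vectors $\delta_i$ and $v_i$ differ only in coordinate $i$, where $0<(\delta_i)_i<(v_i)_i$. Hence $\delta=D(A\otimes W)\delta$ for some $D\in\mathcal D$.

*Step 3: Two equilibria.* Return to the full graph, extending $\delta$ and $D$ by zero. Multiply $W$ by a factor slightly larger than one, which keeps it in $\mathcal W_1$. The function $f(D)=\det(I-D(A\otimes W))$ is multiaffine in the entries of $D$. It satisfies $f(0)=1$ and vanishes at a point with entries in $[0,1)$.

That point lies in the relative interior of a face of $\mathcal D$ containing $0$. On this face $f$ is harmonic and nonconstant, so it takes negative values. By continuity, $f$ has a zero with all entries $d_k\in(0,1)$.

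Take a small nonzero null vector $\delta$ at this zero, and put $v=(A\otimes W)\delta$. Since $\psi$ is full-range, the intermediate value theorem gives $s$ with $\psi(s_k+v_k)-\psi(s_k)=d_kv_k$ in every coordinate $k$. For $b=s-(A\otimes W)\Psi(s)$, both $\Psi(s)$ and $\Psi(s)+\delta$ are equilibria. Thus (iii) fails. ∎

**Remark 14 (Random walks).** Let $A=(I+\tilde A)/2$ with $\tilde A$ irreducible and stochastic. The matrix $\tilde A$ is nonexpansive in the Euclidean norm weighted by its stationary distribution, so $A$ satisfies Theorem 13(i). Every such walk therefore preserves exponential stability. By Theorem 12, it preserves the contraction of all S-contracting nodes exactly when it is reversible. Theorem 12 also removes the side condition of [1] on reversible graphs, at the price of a graph-dependent metric.

## VI. Conclusion

For the networks (3), we proved that graph-uniform linear stabilizability and detectability are equivalent to global tracking by a distributed controller with a contracting observer. For Graph FRNNs, we found the exact node LMI under which S-contraction holds with a common rate on all lazily normalized digraphs. We also classified the graphs that preserve contraction, and the invertible graphs that preserve exponential stability.

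Three questions remain. The separation principle does not cover nonlinear outputs, or sensors and actuators placed at only some nodes. The classification in Theorem 13 is open for singular graph matrices. Finally, the proof of Theorem 12 does not bound the number of neurons or the gain needed to destabilize a nearly reversible graph.

## Appendix: Cited Results

**Lipschitz extension.** A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space [20]. A nonexpansive real function on a subset of a metric space has a nonexpansive extension to the whole space [21]. The second statement applies coordinatewise to maps into $(\mathbb R^d,|\cdot|_\infty)$.

**Kalman–Yakubovich–Popov lemma [18, Theorem 2].** Let $(F,G)$ be a real controllable pair, with no eigenvalue of $F$ on the unit circle. Let $\sigma(x,u)$ be a real quadratic form. Its Hermitian extension satisfies $\sigma((\zeta I-F)^{-1}Gu,u)\le0$ for all $|\zeta|=1$ and all complex $u$ if and only if some real symmetric $H$ satisfies

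$$\sigma(x,u)+(Fx+Gu)^\top H(Fx+Gu)-x^\top Hx\le0\qquad\text{for all real }x,u.$$
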